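# Exact Latin hypercube sampling with dependence in arbitrarily high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** For independent inputs, Latin hypercube sampling has three properties in every dimension. Each marginal is stratified, each point has the target law, and only the non-additive part of the integrand contributes to the variance bound. We prove that all three can be achieved for dependent inputs, at sample sizes that do not depend on the dimension. The inputs are indexed by a finite subset of a fixed lattice, and their copula must satisfy a Dobrushin condition with polynomially decaying interactions. This covers Gaussian Markov chains with successive correlations bounded away from $\pm1$, more general Gaussian fields, and a class of Lipschitz log-densities. For all $n\ge n_0$ we construct a Latin hypercube whose $n$ points each have exactly the given copula. For every square-integrable function, the variance of the sample mean is at most $(1+n^{-c})/n$ times the squared distance from the additive step functions. The constants $n_0$ and $c>0$ are independent of the dimension. For the one-factor Gaussian copula no dimension-free threshold exists. The result is an existence theorem, and no efficient algorithm is claimed.

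**Keywords:** Monte Carlo simulation, variance reduction, Latin hypercube sampling, copula, Dobrushin condition

**JEL classification:** C15, C63, G12

## 1. Introduction

Suppose that $\mathbb Eg(U)$ is to be estimated from $n$ evaluations of $g$, where $U$ has $d$ uniform components and copula $C$. For independent components, Latin hypercube sampling (LHS) [McKay *et al.* (1979)] is unbiased and removes the additive part of the variance [Stein (1987), Owen (1992)]. Its variance is at most $n/(n-1)$ times that of Monte Carlo [Owen (1997)]. These guarantees hold for every $d$, so LHS remains useful when the dimension far exceeds the sample size.

For dependent components, the available methods give something up. Latin hypercube sampling with dependence (LHSD) replaces an independent sample from $C$ by its ranks [Iman and Conover (1982), Stein (1987)]. This stratifies the marginals but alters the copula. [Packham and Schmidt (2009)] prove consistency and a bivariate Central Limit Theorem, and apply the method in dimension 2500. [Aistleitner *et al.* (2012)] extend the limit theorem to any fixed dimension, and [Mainik (2015)] treats aggregated risks. No such theory can be uniform in $d$, since the bias can make LHSD worse than Monte Carlo once $d\ge 20n$ (Example 5).

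[Mondal and Mandal (2019)] keep the joint law and stratify conditional distributions instead. They regard exact joint law and stratification of all marginals as incompatible. [Roy (2026)] obtains unbiased designs with Latin margins for the uniform law.

Discrepancy theory gives a third approach [Bansal and Jiang (2025)]. The strongest result of this kind known to us is [Ercan (2026), Theorem 1.6]. It yields points with any prescribed law, and bounds the variance by $5.569/n$ times a residual variance plus a penalty proportional to the squared diameter of a feature map. For features describing $d$ marginals, the squared diameter grows like $d$. The bound then shows no gain for a general additive function when $d\gg n$, and the sample need not be Latin.

We show that nothing has to be given up when the dependence satisfies a Dobrushin condition and decays along a lattice. Beyond a sample size that does not depend on $d$, there is a sample that is Latin with probability one, has exactly the right copula, and satisfies the variance bound of LHS up to a factor tending to one. The dimension may even be infinite. For example, $n$ stationary Gaussian autoregressions can be coupled so that at every time they occupy all $n$ strata.

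The proof represents each sample point by a probability law and localises these laws gradually, keeping the expected number of points in every stratum equal to one. Martingales of laws driven by linear tilts come from stochastic localisation [Eldan (2013), Chen and Eldan (2022)]. Martingales that preserve balancing equations come from the cube method [Deville and Tillé (2004)]. The difficulty here is to reach an exact Latin hypercube on every path, while the errors from arbitrarily many coordinates do not accumulate.

Section 2 fixes notation and Section 3 states the theorem. Section 4 contains estimates for conditioned laws. The sample is constructed in Section 5 and its variance is bounded in Section 6. Section 7 gives applications and an impossibility result. The appendices contain three auxiliary lemmas.

## 2. Preliminaries

### 2.1. *Latin hypercubes and additive functions*

Let $J$ be a set of $d$ *sites*, and let $U=(U^j)_{j\in J}$ have copula $C$. The *strata* are the intervals $((a-1)/n,a/n]$, $a=1,\dots,n$. We write $X_j$ for the index of the stratum containing coordinate $j$. Points $V_1,\dots,V_n$ form a *Latin hypercube* if, at every site, each stratum contains exactly one of them.

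An *additive step function* has the form $h=\sum_jh_j(X_j)$. Its average over any Latin hypercube equals $\mathbb Eh(U)$. For $g\in L^2(C)$ put
$$r_n(g)^2:=\min_h\mathbb E\big(g(U)-h(U)\big)^2,$$
the minimum being over additive step functions. Clearly $r_n(g)^2\le \operatorname{Var}g(U)$. For fixed $C$, $r_n(g)$ converges to the distance $r(g)$ of $g$ from the sums of univariate $L^2$ functions. For the independence copula, Owen's inequality applied to $g-h$ bounds the variance of the LHS estimator by $r_n(g)^2/(n-1)$.

### 2.2. *Decay and oscillations*

From now on $J\subset\mathbb Z^\nu$, and $|\cdot|$ is the maximum norm on $\mathbb Z^\nu$. Set
$$w(j):=(1+|j|)^{-2\nu-2},\qquad \tilde w(j):=(1+|j|)^{-2\nu-1}.$$
Every weight $v(j)=(1+|j|)^{-\gamma}$ with $\gamma>\nu$ is summable and satisfies
$$\sum_l v(j-l)\,v(l-k)\le K_{\gamma,\nu}\,v(j-k).\tag{1}$$
We use this repeatedly, together with $w\le\tilde w$.

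For a function $F$ of several variables, $\operatorname{osc}_jF$ is the largest change of $F$ caused by changing variable $j$. For $j\ne k$, $\operatorname{osc}_{jk}F$ is the largest absolute mixed second difference in the variables $j$ and $k$.

## 3. Exact Latin hypercube sampling with dependence

**Definition 1.** *An* exact Latin hypercube sample *from $C$ is a family of random points $V_1,\dots,V_n$, each with law $C$, that almost surely form a Latin hypercube.*

Fix $A\ge1$ and $\alpha\in(0,1)$. We consider two classes of copulas.

**(G)** $C$ is Gaussian with nonsingular correlation matrix $\Sigma$, and $\Theta=\Sigma^{-1}$ satisfies, for all $j,k$,
$$|\Theta_{jk}|\le A\,w(j-k),\qquad \sum_{l\ne j}|\Theta_{jl}|\le\alpha\,\Theta_{jj}.$$

**(D)** $C$ has density $e^H$, where $H$ is $A$-Lipschitz in each variable and, for all $j\neq k$,
$$\operatorname{osc}_{jk}H\le A\,w(j-k),\qquad \sum_{l\ne j}\operatorname{osc}_{jl}H\le4\alpha.$$

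In both cases the second inequality is the usual form of Dobrushin's condition.

**Theorem 2.** *There are $n_0$ and $c>0$, depending only on $\nu$, $A$ and $\alpha$, with the following property. Let $J\subset\mathbb Z^\nu$ be finite, let $C$ satisfy (G) or (D), and let $n\ge n_0$. Then there is an exact Latin hypercube sample from $C$ such that, for all $g\in L^2(C)$,*
$$\operatorname{Var}\Big(\frac1n\sum_{i=1}^ng(V_i)\Big)\le(1+n^{-c})\,\frac{r_n(g)^2}{n}.\tag{2}$$

**Remark 3.** For $d\ge2$, the factor $1+n^{-c}$ cannot be replaced by a number below one. Let $x_e$ be $n$ times the probability of a cell $e$, that is, of a product of strata. Take $g=\sum_e\xi_e\mathbf 1_e/\sqrt{x_e}$ with independent random signs $\xi_e$. For any exact sample, the average over the signs of $\operatorname{Var}\sum_ig(V_i)$ is $\sum_e(1-x_e)=n^d-n$. The average of $n\,r_n(g)^2$ is $n^d-d(n-1)-1$, which is no larger.

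**Remark 4.** The LHSD limit in [Packham and Schmidt (2009), Theorem 10] is $\int\mathbb G_C\,dg$, where $\mathbb G_C$ is the limit of the empirical copula process. Integrating its three terms shows that its variance is that of $g(U^1,U^2)$ plus a function of $U^1$ plus a function of $U^2$. Hence $\sigma^2_{\rm LHSD}\ge r(g)^2$. Where both theorems apply, the exact sample is therefore asymptotically at least as good as both LHSD and Monte Carlo, without any monotonicity of $g$.

**Example 5.** Let $C$ consist of $d/2$ independent Gaussian pairs with correlation $1/2$. Then (G) holds uniformly in $d$. Let $g$ be $(d/2)^{-1/2}$ times the sum over pairs of $(u-\frac12)(v-\frac12)$, so that $\operatorname{Var}g\le1/80$.

The sample Spearman coefficient has mean $((n-2)\rho_S+3\tau)/(n+1)$ [Moran (1948)], where $\rho_S=\frac6\pi\arcsin\frac14$ and $\tau=\frac13$. So for LHSD with points at the centres of their strata, each pair has bias
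$$-\frac{3(n-1)(\rho_S-\tau)+\rho_S}{12n^2}\le-\frac{0.037}{n}.$$
The mean square error is at least $\frac d2(0.037/n)^2$. This exceeds the Monte Carlo variance when $d\ge20n$.

**Conventions for the proof.** Positive constants $K,c$ depend only on $\nu,A,\alpha$. The letter $L$ denotes a quantity bounded by $K(\log n)^K$. All three may change from line to line, and $n$ is large in terms of $\nu,A,\alpha$. A small $\delta\in(0,1/3)$ is chosen in the proof of Proposition 7. Let $m$ be an even integer nearest to $n^{\delta/4}$, and put $\varepsilon:=m^{-1/4}$. Under (G) we work on the normal scale, so strata are quantile intervals of $\mathrm N(0,1)$.

## 4. Conditioned laws

The *depth* of a stratum is $D(a):=\min(a,n+1-a)$. A set $R=\{a,\dots,n+1-a\}$ is *central* if $|R|\ge n^{1/3}$. For $a\in R$ put
$$q_R(a):=\frac1{\max(D(a),n^\delta)}+\frac1{|R|}.$$
Then $q_R\le2n^{-\delta}$ and $\sum_aq_R(a)\le L$.

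**Definition 6.** *A law $\mu$ is* admissible *if*
$$d\mu\propto e^{\Psi}\prod_j\mathbf 1_{\{X_j\in B_j\}}\,dC,$$
*where each side $B_j$ is central or a singleton, and $\Psi$ is a function of $(X_j)_{j\in J}\in\prod_jB_j$ with*
$$\operatorname{osc}_j\Psi\le\varepsilon,\qquad\operatorname{osc}_{jk}\Psi\le\varepsilon\,w(j-k).\tag{3}$$

Admissibility is preserved by conditioning on some of the $X_j$, and by shrinking a side to a smaller central set.

**Proposition 7.** *Let $\mu$ be admissible, let $B_j=R$ be central, and let $p$ be the conditional law of $X_j$ given all other $X_k$. For $a,a'\in R$:*

*(i) $p(a)\le Lq_R(a)$.*

*(ii) $p(a)\le Lp(a')$ if $|a-a'|\le12\,(1+\min(D(a),D(a'))/\log n)$.*

*(iii) $|R|\,p(a)=1+O(\varepsilon)$ if $|R|\le2n^{1/3}$.*

*Moreover, for $k\ne j$ and $b\in B_k$:*

*(iv) $|\mu(X_j=a\mid X_k=b)-\mu(X_j=a)|\le L\,w(j-k)\,q_R(a)$.*

*(v) The correlation of any function of $X_j$ with any function of $X_k$ is at most $L\,w(j-k)$ in absolute value.*

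We need the comparison argument of [Dobrushin (1970)] and [Föllmer (1982)], in a form that tolerates the perturbation $\Psi$. Under (G), let $\operatorname{Lip}_l$ be the Lipschitz constant in coordinate $l$ for the metric $|y-y'|+\eta\mathbf 1_{\{y\ne y'\}}$, with a small constant $\eta$. Under (D), use the discrete metric.

**Lemma 8.** *Let $\mu,\mu'$ be the normalised restrictions of $e^\Psi dC$ to two boxes that differ only in the $k$-th side. Assume (3) on a box containing both. The sides are intervals, and those other than the $k$-th may be points. Then*
$$|\mu(f)-\mu'(f)|\le K\big(1+\mu(|z_k|)+\mu'(|z_k|)\big)\sum_lw(l-k)\operatorname{Lip}_lf.$$

*Proof.* Let $\pi_l$ be conditional expectation given all coordinates but $l$. For $l\ne k$ it is the same under $\mu$ and $\mu'$.

Under (G), put $\beta_{lj}=|\Theta_{lj}|/\Theta_{ll}$ for $j\ne l$, and note that $1\le\Theta_{ll}\le A$. Restriction to an interval does not increase the variance of a normal law. So the conditional variance of $z_l$ is at most $e^\varepsilon/\Theta_{ll}$.

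Now change $z_j$ and interpolate linearly between the two conditional log-densities of $z_l$. The derivative of an expectation along this path is a covariance, and Cauchy–Schwarz gives
$$\operatorname{Lip}_j(\pi_lf)\le\operatorname{Lip}_jf+M_{lj}\operatorname{Lip}_lf,\qquad M_{lj}:=\beta_{lj}+K(\eta+\varepsilon/\eta)\,w(l-j).$$
Under (D) the same holds with $\beta_{lj}=\frac14\operatorname{osc}_{lj}H$, because a covariance is at most a quarter of the product of the oscillations.

Lemma 14 shows that $(I-\beta)^{-1}$ has entries at most $Kw$. Under (D) apply it to $I-\beta$, and under (G) to $\operatorname{diag}(\Theta)(I-\beta)$. Both matrices are symmetric and at least $(1-\alpha)I$. By (1) and a Neumann series, $\sum_rM^r$ also has entries at most $Kw$, once $\eta$ is small and $n$ is large.

Call $x$ an *estimate* if $|\mu(f)-\mu'(f)|\le\sum_lx_l\operatorname{Lip}_lf$ for all $f$. The vector $x_l=1+\mu(|z_l|)+\mu'(|z_l|)$ is an estimate. Applying an estimate to $\pi_lf$ shows that, for $l\neq k$, we may replace $x_l$ by $\min(x_l,(Mx)_l)$. Doing so cyclically gives in the limit an estimate with $x_l\le(Mx)_l$ for all $l\ne k$. Hence $x_l\le x_k\sum_r(M^r)_{lk}$. □

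*Proof of Proposition 7.* Assume first (G). Put $t=\sqrt{2\log n}$, so that all bounded strata lie in $[-t,t]$.

*Step 1: moments.* Condition $\mathrm N(0,\Sigma)$ on $z_j=y$ and on the strata of all other coordinates. Let $x_k=\mathbb E(|z_k|-t)^+$. For $k\ne j$, given the remaining coordinates, $z_k$ is a truncated normal variable. Its location parameter $\theta$ satisfies $|\theta|\le\sum_l\beta_{kl}|z_l|$, and its scale is at most one. Thus $|z_k|$ is stochastically smaller than $\max(t,|\theta|)+|\mathrm N(0,1)|$. It follows that $x_k\le\sum_l\beta_{kl}x_l+1$, and so
$$\mathbb E|z_k|\le\max(t,|y|)+K.\tag{4}$$
If instead all strata are given, the same argument gives $\mathbb E|z_k|\le t+K$. Since $\Psi$ is constant on cells, this last bound holds under every admissible law.

*Step 2: (i)–(iii).* Given the other strata, $z_j$ has density proportional to $e^{-W(y)+\psi(y)}$ on the union of the strata in $R$. Here $e^{-W}$ is the normal density integrated over the other strata, and $\operatorname{osc}\psi\le\varepsilon$. Differentiating under the integral and using (4) gives
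$$|W'(y)/\Theta_{jj}-y|\le\alpha\max(t,|y|)+K.\tag{5}$$
With $\alpha'=(1+\alpha)/2$, this implies $|W'|\le Kt$ on $[-2t,2t]$, and $\operatorname{sgn}(y)W'(y)\ge ct$ for $|y|\ge\alpha't$.

The normalised density is therefore at most $K(t+n/|R|)$. By Mills' ratio, a bounded stratum $a$ containing $y$ has length comparable to $1/(D(a)(1+|y|))$, which is at most $K/t$. Either $|R|\ge n/2$, or all depths in $R$ are at least $n/4$. In both cases bounded strata satisfy $p(a)\le Kt/D(a)+K/|R|$.

Put $\alpha''=(1+\alpha')/2$. The conditional probability of $\{|y|\ge\alpha''t\}$ is at most $Ke^{-ct^2}$. For small $\delta$ this is at most $n^{-\delta}$, and the region contains all strata of depth at most $n^\delta$. This fixes $\delta$ and proves (i).

In (ii), the bounded strata between $a$ and $a'$ have total length at most $K/t$, so the density varies on them by a bounded factor. Their lengths agree up to a factor $L$. An unbounded stratum has mass comparable to $1/t$ times the density at its endpoint. This gives (ii).

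In (iii), $y$ ranges over an interval of length $O(n^{-2/3})$ around zero. There $W$ and the logarithms of the stratum lengths vary by $O(tn^{-2/3})$, which gives (iii).

*Step 3: (iv).* Change the stratum at one site $l\ne j$. Apply Lemma 8 with $\Psi=0$, $z_j=y$ and $f=\sum_{k\ne j}\Theta_{jk}z_k$. With (4), it shows that $W'(y)$ changes by at most $Lw(j-l)(1+|y|)$. So, up to a constant, $-W+\psi$ changes by at most $Lw(j-l)(1+y^2)$.

Interpolate linearly between the two exponents. Inequality (5), and hence (i), holds along the path. The conditional mean of $1+y^2$ given any stratum is at most $L$. Differentiating along the path gives
$$\operatorname{osc}_l\,p(a)\le L\,w(j-l)\,q_R(a).$$
Now apply Lemma 8 to the function $p(a)$ and to the laws $\mu(\cdot\mid X_k=b)$ and $\mu(\cdot\mid X_k=b')$. This proves (iv).

Under (D), the conditional density of coordinate $j$ given the others is comparable to a constant, and its logarithm is $A$-Lipschitz up to an error $\varepsilon$. This gives (i)–(iii). The conditional probability of stratum $a$ has $\operatorname{osc}_l$ at most $Kw(j-l)/|R|$, so Lemma 8 gives (iv).

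*Step 4: (v).* We may assume that $B_k$ is central. Sum (iv) over $a$, and do the same with $j$ and $k$ exchanged. Each of the two conditional expectation operators between $X_j$ and $X_k$ then multiplies oscillations by at most $Lw(j-k)$. The squared maximal correlation is an eigenvalue of their composition on functions modulo constants. □

Next we invert the total covariance of several laws. Let each $R_j$ be central or empty, and write $q_j=q_{R_j}$. Consider admissible laws $\mu_i$ whose $j$-th side is $R_j$ or a singleton outside $R_j$. Let $\mathcal H$ be the space of families $h=(h_j)$ with $h_j\in\mathbb R^{R_j}$ of sum zero. We identify $h$ with the function $\sum_jh_j(X_j)$, where $h_j=0$ outside $R_j$. Define operators on $\mathcal H$ by
$$(\Gamma_ih)_j(a):=\operatorname{Cov}_{\mu_i}(\mathbf 1_{\{X_j=a\}},h),\qquad G:=\sum_i\Gamma_i.$$

**Proposition 9.** *Assume that $\sum_i\mu_i(X_j=a)\in[\frac12,2]$ and $q_j(a)\le\bar q$ for all $j$ and $a\in R_j$. Then $G$ is invertible and*
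$$\|(G^{-1})_{jk}\|\le L\,w(j-k)\tag{6}$$
*in the Euclidean operator norm. Moreover, for $s\in J$ and $v\in\{w,\tilde w\}$:*

*(i) If $\|h_j\|_\infty\le v(j-s)$ for all $j$, then $|(\Gamma_ih)_j(a)|\le Lq_j(a)v(j-s)$.*

*(ii) If $|y_j(a)|\le q_j(a)v(j-s)$ for all $j,a$, with $y\in\mathcal H$, then $\|(G^{-1}y)_j\|_\infty\le L\bar q\,v(j-s)$.*

*Proof.* Proposition 7(v) and Cauchy–Schwarz give $\|G_{jk}\|\le Lw(j-k)$. By Lemma 14, (6) follows once we show $G\ge I/L$. Put
$$u_{ij}=h_j-\mu_i(h_j\mid X_k,\,k\ne j),\qquad \mathcal E_j=\sum_i\mu_i(u_{ij}^2).$$
We first prove $\|h_j\|_2^2\le L\mathcal E_j$.

Cut $R_j$ into runs as follows. While more than $4\lceil D/\log n\rceil$ indices remain, where $D$ is their least depth, remove a run of $\lceil D/\log n\rceil$ indices from each end. The rest is the middle run. There are at most $L$ runs, and their sizes do not decrease towards the middle.

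Let $S$ be a run or the union of two adjacent runs, and let $\bar h_S$ be the average of $h_j$ on $S$. Proposition 7(ii) gives
$$\operatorname{Var}_p(h_j)\ge\frac{p(S)}{L|S|}\sum_{a\in S}(h_j(a)-\bar h_S)^2.$$
Average over the other strata and sum over $i$. This shows $\sum_{a\in S}(h_j(a)-\bar h_S)^2\le L\mathcal E_j$.

In particular, the averages on adjacent runs differ by at most $(L\mathcal E_j/\text{smaller size})^{1/2}$. Chaining to the middle run, the squared Euclidean distance of $h_j$ from a constant is at most $L\mathcal E_j$. Since $h_j$ has sum zero, the claim follows.

For $k\neq j$, $u_{ij}$ is orthogonal to $h_k$. Conditioning on all strata except $X_j,X_k$ and using Proposition 7(v) gives
$$|\mu_i(u_{ij}u_{ik})|=\big|\mu_i\big(u_{ij}\,\mu_i(h_k\mid X_l,\,l\ne k)\big)\big|\le Lw(j-k)\,\mu_i(h_j^2)^{1/2}\mu_i(h_k^2)^{1/2}.$$
Hence $\sum_i\mu_i\big((\sum_ju_{ij})^2\big)\le L\|h\|_2^2$. Since $\operatorname{Cov}_{\mu_i}(h,u_{ij})=\mu_i(u_{ij}^2)$, we obtain
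$$\|h\|_2^2\le L\sum_i\operatorname{Cov}_{\mu_i}\Big(h,\sum_ju_{ij}\Big)\le L\,\langle h,Gh\rangle^{1/2}\|h\|_2 .$$
This proves $G\ge I/L$.

Part (i) follows from Proposition 7(i) and (iv).

For (ii), put $h=G^{-1}y$. Since $\|q_j\|_2^2\le L\bar q$, (6) gives $\|h_j\|_2\le L\sqrt{\bar q}\,v(j-s)$. By Proposition 7(i) and (iv), the covariance matrix $G$ is the diagonal matrix of the masses $\sum_i\mu_i(X_j=a)$, plus a matrix whose $((j,a),(k,b))$ entry is at most $Lw(j-k)q_k(b)$ in absolute value. The equation $Gh=y$ therefore yields
$$|h_j(a)|\le2|y_j(a)|+L\sum_kw(j-k)\|q_k\|_2\|h_k\|_2\le L\bar q\,v(j-s).\qquad\square$$

## 5. Construction of the sample

A *state* consists of admissible laws $\mu_1,\dots,\mu_n$ and sets $R_j$ of *free* strata, each central or empty. At site $j$, every stratum outside $R_j$ is the side of exactly one law, and all other laws have side $R_j$. We also require *balance*:
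$$\sum_{i=1}^n\mu_i(X_j=a)=1\qquad\text{for all }j,a.\tag{7}$$
Initially $\mu_i=C$ and all strata are free. We shall move randomly from state to state so that each $\mu_i$ is a martingale.

### 5.1. *The order of the steps*

An *ordinary step* at site $s$ assigns the $m$ outermost free strata there, $m/2$ at each end.

In the first phase we sweep repeatedly through $J$, making one ordinary step at each site. We continue for as long as a sweep leaves $|R_j|\ge n/2$.

In the second phase we complete the sites one at a time. At site $s$ we make ordinary steps until $|R_s|\le2n^{1/3}$, and then a *closing step* assigns the remaining strata.

For an ordinary step, let $\bar q$ be the largest value of any $q_j(a)$ before or after it. In sweep number $\tau\ge0$ we have $\bar q\le K/\max(\tau m,n^\delta)$. In the second phase $\bar q\le K/|R_s|$. Therefore, for every site $s$,
$$\bar q\le Km^{-4},\qquad\sum_{\text{ordinary steps at }s}\bar q\le L/m.\tag{8}$$
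This is the reason for removing the tails at all sites before completing any site.

### 5.2. *An ordinary step*

Let $T$ be the set of strata to be assigned at $s$. For $a\in T$ write
$$p_{ia}=\mu_i(X_s=a),\qquad p_i=\sum_{a\in T}p_{ia},\qquad \mu_i^a=\mu_i(\cdot\mid X_s=a),\qquad\mu_i^0=\mu_i(\cdot\mid X_s\notin T).$$
Terms with $p_{ia}=0$ are omitted throughout. By Proposition 7(i) and (8), $p_{ia}\le m^{-3}$ and $p_i\le Lm\bar q\le\frac12$. By (7), $\sum_ip_{ia}=1$.

We choose a random injection $\omega:T\to\{1,\dots,n\}$ with $\mathbf P(\omega(a)=i)=p_{ia}$, and write $i\in\omega$ if $i$ lies in its range. The *tentative law* $\mu_i^\omega$ is $\mu_i^a$ if $\omega(a)=i$, and $\mu_i^0$ if $i\notin\omega$. Thus $\mathbb E\mu_i^\omega=\mu_i$.

From here on in this subsection, the free sets and $\mathcal H$ are those after the step. The tentative laws have imbalance
$$y_j(b):=\sum_i\mu_i^\omega(X_j=b)-1,\qquad b\in R_j.$$
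Then $y=y(\omega)\in\mathcal H$, and $y_j(b)$ is the centred sum over $a\in T$ of $F_{jb}(\omega(a),a)$, where
$$F_{jb}(i,a)=\mu_i^a(X_j=b)-\mu_i^0(X_j=b).$$
Proposition 7(i) and (iv) give
$$|F_{jb}(i,a)|\le L\,q_j(b)\,w(j-s).\tag{12}$$

Choose $\omega$ by Lemma 15, applied to the normalised arrays $F_{jb}$ with $|j-s|\le m$. There are at most $m^K$ of them. For the other sites we have $m\,w(j-s)\le\tilde w(j-s)$. So on every outcome,
$$|y_j(b)|\le L\,q_j(b)\min\{m\,w(j-s),\ m^{2/3}\tilde w(j-s)\}.\tag{9}$$

The laws with $i\notin\omega$ will absorb this imbalance. Form $\Gamma_i$ and $G$ from $\mu_1^0,\dots,\mu_n^0$. By (12) their masses are $1+O(Lm\bar q)$, so Proposition 9 applies. For a map $\omega\mapsto h(\omega)\in\mathcal H$ with $\mathbb Eh=0$, define
$$\bar h_i:=\frac{\mathbb E[h\,\mathbf 1_{\{i\in\omega\}}]}{1-p_i},\qquad(\mathcal Uh)(\omega):=\sum_{i\in\omega}\Gamma_i\big(h(\omega)+\bar h_i\big).$$
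Then
$$\mathbb E\big[(h+\bar h_i)\mathbf 1_{\{i\notin\omega\}}\big]=0,\qquad\mathbb E\,\mathcal Uh=\sum_i\Gamma_i\bar h_i.\tag{10}$$
Consider the equation
$$h=G^{-1}\big(-y+\mathcal Uh-\mathbb E\,\mathcal Uh\big)$$
on such maps, with the norm $\max_{\omega,j}\|h_j(\omega)\|_\infty/v(j-s)$, where $v=w$ or $v=\tilde w$. The sum $\mathcal Uh$ has $m$ terms. By Proposition 9, the right-hand side is a contraction with constant $Lm\bar q\le\frac12$. By (9), its fixed point satisfies
$$\|h_j(\omega)\|_\infty\le L\bar q\min\{m\,w(j-s),\ m^{2/3}\tilde w(j-s)\},\tag{11}$$
and so does every $\bar h_i$.

The new laws are $\mu_i'=\mu_i^\omega$ for $i\in\omega$, and
$$\mu_i':=\big(1+(h+\bar h_i)-\mu_i^0(h+\bar h_i)\big)\,\mu_i^0\qquad\text{for }i\notin\omega.$$
By (11) the factor lies in $[\frac12,\frac32]$. By (10), the conditional mean of $\mu_i'$ given $i\notin\omega$ is $\mu_i^0$, so $\mathbb E\mu_i'=\mu_i$. The factors change the masses of the free strata by
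$$\sum_{i\notin\omega}\Gamma_i(h+\bar h_i)=Gh-\mathcal Uh+\mathbb E\,\mathcal Uh=-y.$$
Hence (7) holds exactly for the new laws.

### 5.3. *A closing step*

Let $T=R_s$, and let $S$ be the set of the $|T|$ indices $i$ whose side at $s$ is $T$. The matrix $(p_{ia})_{i\in S,a\in T}$ is doubly stochastic. By Proposition 7(iii), its entries are $(1+O(\varepsilon))/|T|$. Choose a bijection $\omega:T\to S$ by Lemma 16. Define $\mu_i^\omega$ and $y$ as before, with $\mu_i^\omega=\mu_i$ for $i\notin S$.

The set $R_s$ is now empty, and $q_j\le K/n$ at every unfinished site. Form $G$ from the laws $\mu_i$ with $i\notin S$, whose masses are $1-O(L|T|/n)$. Proposition 7(iv) gives $|y_j(b)|\le L|T|\,q_j(b)\,w(j-s)$. Therefore $h:=-G^{-1}y$ satisfies
$$\mathbb Eh=0,\qquad\|h_j\|_\infty\le Ln^{-2/3}w(j-s).\tag{13}$$
Put $\mu_i'=\mu_i^\omega$ for $i\in S$, and $\mu_i'=(1+h-\mu_i(h))\mu_i$ for $i\notin S$. Again $\mathbb E\mu_i'=\mu_i$ and (7) holds.

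### 5.4. *The construction never stops early*

It remains to check (3). A step adds to $\Psi$ a function $\log(1+f)$, where $f$ is additive and $|f|\le\frac12$. We have
$$\operatorname{osc}_j\log(1+f)\le2\operatorname{osc}_jf,\qquad\operatorname{osc}_{jk}\log(1+f)\le4\operatorname{osc}_jf\cdot\operatorname{osc}_kf.$$
Sum over all steps made so far, using (8), (11) and (13). On every path,
$$\operatorname{osc}_j\Psi\le Lm^{-1/3}\sum_s\tilde w(j-s)\le\varepsilon,$$
$$\operatorname{osc}_{jk}\Psi\le Lm^{-3}\sum_sw(j-s)w(k-s)\le\varepsilon\,w(j-k).$$
These bounds do not involve $d$. By induction, every step can be carried out.

At the end, each $\mu_i$ is $C$ conditioned on one cell, and these cells form a Latin hypercube. Draw $V_i$ from $\mu_i$, independently given the final state. By the martingale property, each $V_i$ has law $C$. This proves the existence part of Theorem 2.

## 6. Variance reduction

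Subtracting an additive step function, we may assume $\mathbb Eg(U)=0$ and $\mathbb Eg(U)^2=r_n(g)^2$. For a state, put
$$Y:=\sum_i\mu_i(g),\qquad\Phi:=\min_{f\in\mathcal H}\sum_i\operatorname{Var}_{\mu_i}(g-f).$$
The initial value of $\Phi$ is $\Phi_0=n\,r_n(g)^2$. Its final value is $\Phi_{\rm end}=\sum_i\operatorname{Var}_{\mu_i}(g)$. Since $Y$ is a martingale,
$$\operatorname{Var}\sum_ig(V_i)=\sum_{\rm steps}\mathbb E(\Delta Y)^2+\mathbb E\Phi_{\rm end}.\tag{14}$$

Before a given step, let $f^*$ attain the minimum in $\Phi$, and put $r=g-f^*$. Every additive step function differs from an element of $\mathcal H$ by a constant under each $\mu_i$. Hence
$$\sum_i\operatorname{Cov}_{\mu_i}(r,f)=0\quad\text{for all additive step functions }f.\tag{15}$$
By (7), $\Delta Y=\sum_i(\mu_i'(r)-\mu_i(r))$.

The main part of $\Delta Y$ will be paid for by the decrease of $\Phi$. The remainder will be bounded through the local variances
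$$\sigma_j^2(\mu,f):=\operatorname{Var}_\mu\big(\mu(f\mid X_j)\big).$$
To obtain a bound independent of $d$, we must add these over sites even when they are evaluated at different times.

**Lemma 10.** *For each step $\tau$, with its residual $r$ and tentative laws $\mu_i^\omega$, let $S_j(\tau):=\sum_i\mathbb E\,\sigma_j^2(\mu_i^\omega,r)$. Then*
$$\sum_j\max_\tau S_j(\tau)\le L\Phi_0.$$

*Proof.* Fix $i$, and insert the tentative law $\mu_i^\omega$ between consecutive values of $\mu_i$. This gives a martingale $(\lambda_\tau)$ of admissible laws, in the filtration that at each step first reveals only what is assigned to $i$.

Choose an arbitrary deterministic time $\tau_j$ for each site, and put
$$f_j=\lambda_{\tau_j}(g\mid X_j)-\lambda_{\tau_j}(g),\qquad B=\sum_j\mathbb Ef_j(V_i)^2=\sum_j\mathbb E\sigma_j^2(\lambda_{\tau_j},g).$$
If $\tau_j\le\tau_k$, then at time $\tau_k$ both functions are known and $f_k$ is centred. Proposition 7(v) therefore gives
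$$|\mathbb Ef_j(V_i)f_k(V_i)|\le Lw(j-k)\big(\mathbb Ef_j(V_i)^2\,\mathbb Ef_k(V_i)^2\big)^{1/2}.$$
Consequently $B=\mathbb E[g(V_i)\sum_jf_j(V_i)]\le r_n(g)(LB)^{1/2}$, that is,
$$\sum_j\max_\tau\mathbb E\sigma_j^2(\lambda_\tau,g)\le L\,r_n(g)^2.\tag{16}$$

It remains to pass from $g$ to $r$. Let $G$ belong to the state before the step. Then $f^*=G^{-1}x$, where $x_l(a)=\sum_i\operatorname{Cov}_{\mu_i}(g,\mathbf 1_{\{X_l=a\}})$. Cauchy–Schwarz and (7) give $\|x_l\|_2^2\le\sum_i\sigma_l^2(\mu_i,g)$. By (6),
$$\|f_k^*\|_2^2\le L\sum_lw(k-l)\sum_i\sigma_l^2(\mu_i,g).$$
Proposition 7(v) also gives
$$\sigma_j^2(\mu_i^\omega,r)\le2\sigma_j^2(\mu_i^\omega,g)+L\sum_kw(j-k)\,\mu_i^\omega\big((f_k^*)^2\big).$$
By (7), the average over $\omega$ of $\sum_i\mu_i^\omega((f_k^*)^2)$ is $\|f_k^*\|_2^2$. Hence
$$S_j(\tau)\le2\sum_i\mathbb E\sigma_j^2(\mu_i^\omega,g)+L\sum_lw(j-l)\sum_i\mathbb E\sigma_l^2(\mu_i,g).$$
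Maximise over $\tau$, sum over $j$, and apply (16) for each $i$. □

*Proof of inequality (2).* Consider an ordinary step at $s$, and condition on its past. Put
$$\zeta(i,a)=\mu_i^a(r)-\mu_i^0(r),\qquad Q=\sum_{i,a}p_{ia}\zeta(i,a)^2.$$
Then $\Delta Y=M+e$. Here $M$ is the centred sum of the $\zeta(\omega(a),a)$, and
$$e=\sum_{i\notin\omega}\operatorname{Cov}_{\mu_i^0}(r,h+\bar h_i).$$
Both terms have mean zero. Lemma 15 gives $\mathbb EM^2\le(1+2m^{-1/3})Q$.

To bound the next value $\Phi'$ of the potential, use $f^*$ as a competitor. The law of total variance and conditional Jensen give
$$\Phi-\mathbb E\Phi'\ge\sum_i\operatorname{Var}\mu_i'(r)\ge\sum_i\operatorname{Var}\mu_i^\omega(r)\ge(1-Lm\bar q)\,Q.\tag{17}$$

To estimate $e$, put $\kappa=Lm\bar q$ and
$$\Lambda(\mu)=\sum_jw(j-s)\sigma_j^2(\mu,r),\qquad\Lambda=\sum_i\Big[(1-p_i)\Lambda(\mu_i^0)+\sum_ap_{ia}\Lambda(\mu_i^a)\Big].$$
By (11), each of the functions $f=h(\omega)$ and $f=h(\omega)+\bar h_i$ satisfies
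$$\|f\|_\infty\le K\kappa,\qquad\operatorname{Cov}_\mu(r,f)^2\le K\kappa^2\Lambda(\mu)\quad\text{for every law }\mu\text{ considered.}$$
As in (10),
$$e=\sum_i\operatorname{Cov}_{\mu_i^0}(r,h)-(e'-\mathbb Ee'),\qquad e'=\sum_{i\in\omega}\operatorname{Cov}_{\mu_i^0}(r,h+\bar h_i).$$
The sum $e'$ has $m$ terms, so $\mathbb Ee'^2\le Km\kappa^2\sum_ip_i\Lambda(\mu_i^0)\le Km\kappa^2\Lambda$.

For the first sum in $e$, fix $f=h(\omega)$ and expand (15) by the law of total covariance:
$$\sum_i\operatorname{Cov}_{\mu_i^0}(r,f)=\sum_{i,a}p_{ia}\Big[\operatorname{Cov}_{\mu_i^0}(r,f)-\operatorname{Cov}_{\mu_i^a}(r,f)-\zeta(i,a)\big(\mu_i^a(f)-\mu_i(f)\big)\Big].$$
Since $\sum_{i,a}p_{ia}=m$, the square of this expression is at most $Km\kappa^2(\Lambda+Q)$. Altogether,
$$\mathbb Ee^2\le L\,m^3\bar q^{\,2}(\Lambda+Q).\tag{18}$$

For a closing step, put $\zeta(i,a)=\mu_i^a(r)-\mu_i(r)$, define $M$ and $Q$ as before, and let $\Lambda=\sum_i\mathbb E\Lambda(\mu_i^\omega)$. Lemma 16 gives $\mathbb EM^2\le(1+K\sqrt\varepsilon)Q$. As in (17), $\Phi-\mathbb E\Phi'\ge Q$. By (15),
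$$e=\sum_{i\notin S}\operatorname{Cov}_{\mu_i}(r,h)=-\sum_{i\in S}\operatorname{Cov}_{\mu_i}(r,h).$$
Total covariance, (13) and $|S|\le2n^{1/3}$ now give
$$\mathbb Ee^2\le Ln^{-1}(\Lambda+Q).\tag{19}$$

Finally take full expectations and sum over all steps. The decreases of $\Phi$ telescope, so $\sum\mathbb EQ\le2\Phi_0$ and
$$\sum_{\rm steps}\mathbb EM^2+\mathbb E\Phi_{\rm end}\le(1+K\sqrt\varepsilon)\Phi_0.$$
By (8), the coefficients in (18) and (19) add up to at most $Lm^{-2}$ at each site. At a step $\tau$ at site $s$ we have $\mathbb E\Lambda=\sum_jw(j-s)S_j(\tau)$. Lemma 10 therefore yields
$$\sum_{\rm steps}\mathbb Ee^2\le Lm^{-2}\Big(\Phi_0+\sum_{s,j}w(j-s)\max_\tau S_j(\tau)\Big)\le Lm^{-2}\Phi_0.$$
By (14) and Minkowski's inequality,
$$\operatorname{Var}\sum_ig(V_i)\le\Big((1+K\sqrt\varepsilon)^{1/2}+L/m\Big)^2\Phi_0\le(1+n^{-c})\,n\,r_n(g)^2.\qquad\square$$

## 7. Applications in finance

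Applying quantile functions coordinatewise turns an exact sample from $C$ into an exact stratified sample with any prescribed marginals. Total variation, denoted $\mathrm{TV}$, does not increase under this change of variables. This makes the following form of Theorem 2 convenient.

**Corollary 11.** *Assume (G) and $n\ge n_0$. For $g\in L^2(C)$ and any $f=\sum_jf_j(u^j)$ with components of bounded variation, the root mean square error of the exact sample is at most*
$$(1+n^{-c})\left[\Big(\frac{\operatorname{Var}(g-f)}n\Big)^{1/2}+\frac1{2n}\Big(\frac{\sum_j\mathrm{TV}(f_j)^2}{1-\alpha}\Big)^{1/2}\right].$$

*Proof.* Replacing $f_j$ by its stratum averages leaves an error of variance at most $\mathrm{TV}(f_j)^2/(4n)$. Since $\Theta\ge(1-\alpha)I$, Schur's product theorem bounds every entrywise power of $\Sigma$ by $(1-\alpha)^{-1}I$. By Hermite expansion, the variance of the sum of the errors is at most $(1-\alpha)^{-1}$ times the sum of their variances. Now apply (2). □

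### 7.1. *Example: Path-dependent claims on a mean-reverting asset*

Consider a Gaussian Markov chain whose successive correlations satisfy $|\rho_j|\le\rho<1$. Its inverse correlation matrix is tridiagonal, with $\Theta_{jj}\le(1+\rho^2)/(1-\rho^2)$ and
$$\Theta_{jj}-\sum_{k\ne j}|\Theta_{jk}|=\frac1{1+|\rho_{j-1}|}+\frac1{1+|\rho_j|}-1\ge\frac{1-\rho}{1+\rho}.$$
Here missing neighbours have correlation zero. So (G) holds with $\alpha=2\rho/(1+\rho^2)$, whatever the length of the chain.

This applies to an exponential Ornstein–Uhlenbeck price with mean-reversion rate $\lambda$, observed at dates at least $\Delta$ apart, with $\rho=e^{-\lambda\Delta}$. One sample size threshold serves all maturities. For every square-integrable payoff, the estimator is unbiased and has at most $1+n^{-c}$ times the Monte Carlo variance. For a range accrual over $d$ dates, scaled by $d^{-1/2}$, Corollary 11 gives an error $O(1/n)$ uniformly in $d$.

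For a stationary chain, let $J$ increase to $\mathbb Z$ and take a weak subsequential limit. The laws of the individual paths are preserved. So is the Latin property, because stratum boundaries have probability zero. This gives the coupling of infinite paths mentioned in the introduction.

### 7.2. *Example: Large credit baskets*

The one-factor Gaussian copula satisfies (G) in every fixed dimension, but with constants that depend on $d$. This dependence cannot be removed from the conclusion.

**Proposition 12.** *Let $\rho\in(0,1)$ and $n\ge3$. For all sufficiently large $d$, there is no exact Latin hypercube sample of size $n$ from the Gaussian copula with all correlations equal to $\rho$.*

*Proof.* Otherwise, by projection and weak compactness, there is such a sample in infinite dimension. Each point then determines its standard normal factor $Y_i$ through its coordinate averages. The frequency of stratum $a$ among its coordinates is $\pi_a(Y_i)$, the conditional probability of that stratum given the factor. The Latin property forces $\sum_i\pi_a(Y_i)=1$ for every $a$.

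Choose $y_0$ such that $\pi_1(y)>\frac12$ for $y<y_0$. With positive probability, $\pi_n(Y_1)>1-\pi_n(y_0)$. Since $\pi_n$ is increasing, on this event $Y_i<y_0$ for all $i\ge2$. Then $\sum_i\pi_1(Y_i)>(n-1)/2\ge1$, a contradiction. □

**Remark 13.** Theorem 2 gives no threshold uniform in $d$ for Brownian paths monitored ever more finely. We do not know whether diagonal dominance in (G) can be replaced by a bound on the condition number. Our value of $n_0$ is large. The construction uses Brouwer fixed points and exact high-dimensional conditional probabilities, so finding a fast algorithm remains open.

## Appendix A. Decay of inverse matrices

The following is a quantitative form of a theorem of [Jaffard (1990)]; see [Gröchenig and Klotz (2014)] for general results of this type.

**Lemma 14.** *Let $G$ be a symmetric operator on an orthogonal sum of Euclidean spaces indexed by a finite set $J\subset\mathbb Z^\nu$. Suppose that $G\ge I/B$ and $\|G_{jk}\|\le B\,w(j-k)$, with $B\ge2$. Then $\|(G^{-1})_{jk}\|\le B^{K}w(j-k)$, where $K$ depends only on $\nu$.*

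*Proof.* For a coordinate direction $e$, put $(\partial G)_{jk}=(j_e-k_e)G_{jk}$. This is a derivation, so $\partial G^{-1}=-G^{-1}(\partial G)G^{-1}$. Schur's test gives $\|\partial^pG\|\le KB$ for $p\le\nu+1$. Leibniz' rule then gives $\|\partial^{\nu+1}G^{-1}\|\le B^K$. Thus the blocks of $G^{-1}$ decay with exponent $\nu+1$.

Suppose they decay with an exponent $\gamma\in[\nu+1,2\nu+1]$. The blocks of $\partial G$ do so too, and by (1) so do those of $\partial G^{-1}$. This holds in every direction, so the blocks of $G^{-1}$ decay with exponent $\gamma+1$. After $\nu+1$ repetitions we reach $2\nu+2$, with a constant polynomial in $B$. □

## Appendix B. Two assignment lemmas

For an array $f$ and a map $\omega$ on $T$, write $f(\omega)=\sum_{a\in T}f(\omega(a),a)$.

**Lemma 15.** *Let $|T|=m$, $0\le p_{ia}\le m^{-3}$ and $\sum_ip_{ia}=1$. Let at most $m^K$ arrays $F$ with entries in $[-1,1]$ be given. For $m$ large in terms of $K$, there is a random injection $\omega$ with $\mathbf P(\omega(a)=i)=p_{ia}$ such that:*

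*(i) $|F(\omega)-\mathbb EF(\omega)|\le3m^{2/3}$ always, for each given array $F$;*

*(ii) $\operatorname{Var}f(\omega)\le(1+2m^{-1/3})\sum_{i,a}p_{ia}f(i,a)^2$ for every array $f$.*

*Proof.* Let $\mathcal B$ be the compact convex set of arrays $u$ with $|u_{ia}|\le m^{-1/3}p_{ia}$ and $\sum_iu_{ia}=0$. For $u\in\mathcal B$, draw the $\omega(a)$ independently from $p+u$. Let $\mathcal G$ be the event that $\omega$ is injective and that $|F(\omega)-\sum p_{ia}F(i,a)|\le3m^{2/3}$ for all given $F$.

Even conditionally on one value $\omega(a)=i$, a collision has probability at most $1/m$. The perturbation $u$ and this conditioning shift each mean by at most $m^{2/3}+2$. By Hoeffding's inequality, each deviation bound fails with probability at most $2e^{-m^{1/3}/2}$. So $\mathcal G$ has probability at least $1-2/m$, with or without the conditioning.

Conditionally on $\mathcal G$, the marginals are therefore $p+u+e(u)$, where $e$ is continuous and $|e(u)|\le Kp/m$. In particular $e(u)\in\mathcal B$. Brouwer's theorem gives $u$ with $u=-e(u)$. For this $u$, the conditional law has marginals exactly $p$ and satisfies (i). Its variance is at most the unconditional variance divided by $\mathbf P(\mathcal G)$, which gives (ii). □

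**Lemma 16.** *Let $p_{ia}=(1+E_{ia})/k$ be a doubly stochastic $k\times k$ matrix, with $k\ge5$ and $|E_{ia}|\le\theta\le\frac14$. There is a random bijection $\omega$ with marginals $p$ such that, for every $f$,*
$$\operatorname{Var}f(\omega)\le(1+K\sqrt\theta+K/k)\sum_{i,a}p_{ia}f(i,a)^2.$$

*Proof.* Take a uniform bijection and group its edges uniformly into $\lfloor k/2\rfloor$ pairs. For a pair $(i,a),(l,b)$, put $\Delta=E_{ib}+E_{la}-E_{ia}-E_{lb}$. Independently for each pair, exchange $a$ and $b$ with probability $\chi\Delta^+$, where $\chi=(k-1)^2/(2k\lfloor k/2\rfloor)\le1$.

This multiplies the probability of the configuration $(i,a),(l,b)$ by $1-\chi\Delta$. The rows and columns of $E$ sum to zero, so the average of $\Delta$ over $l\ne i$ and $b\ne a$ is $-E_{ia}k^2/(k-1)^2$. An edge is paired with probability $2\lfloor k/2\rfloor/k$. Hence the final marginals are $p$.

Before the exchanges, the variance of $f(\omega)$ is at most $\sum f^2/(k-1)$. The change $\varphi$ contributed by one pair satisfies $\mathbb E\varphi^2\le64\theta\sum f^2/k^2$.

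Two disjoint uniform ordered pairs from a $k$-set have maximal correlation at most $K/k$. Indeed, their transition matrix is a constant matrix minus a symmetric matrix with nonnegative entries and row sums $(4k-6)/((k-2)(k-3))$. Apply this to the row indices and, independently, to the column indices. Changes from different pairs then have covariance at most $(K/k)\,\mathbb E\varphi^2$. The total change has variance at most $K\theta\sum f^2/k$, and Minkowski's inequality finishes the proof. □
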